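\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Pc{\mathcal{P}}
\newcommand\Nc{\mathcal{N}}
\newcommand\Fc{\mathcal{F}}
\newcommand\Sc{\mathcal{S}}
\newcommand\Mc{\mathcal{M}}
\newcommand\eps{\varepsilon}
\newcommand\Id{\mathrm{Id}}
\newcommand\Var{\mathrm{Var}}
\newcommand\tO{\widetilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Quantile regression with arbitrarily clustered effects]{Panel Data Quantile Regression with Arbitrarily Clustered Fixed Effects: Uniform Inference and Efficiency under Smooth Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much precision a clustered distribution of fixed effects can add to the slope in panel data quantile regression. The distribution is arbitrary apart from a moment bound, so groups may be many, overlapping or absent. We assume random sampling of individuals and periods, standard regularity conditions, and that $T/n$ grows faster than every power of $\log T$. Separation of groups is replaced by a Lipschitz condition on how the distribution of the individual designs depends on the effect. We construct confidence intervals that are asymptotically valid uniformly over this class, whatever clustering or shrinkage rule is learned from a small training sample. To first order they are never longer than fixed effects intervals. The information that they lose relative to an oracle is at most a weighted mean squared error of the estimated effects. At least favorable error laws, and under a further continuity condition, every valid procedure loses at least the corresponding Bayes risk. An empirical Bayes rule attains this bound for every distribution of the effects if the error density at the quantile is common to all observations and $n/\min(K,\sqrt T)$ grows faster than every power of $\log n$, where $K\le\infty$ is the number of groups. An example shows that the bound cannot in general be attained if the Lipschitz condition is dropped or if $n/T\to\infty$.
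\end{abstract}
\maketitle

\section{Introduction}

Fixed effects protect a panel regression against correlation between the covariates and latent individual characteristics. The price is that all variation of the covariates between individuals is discarded. For quantile regression the approach goes back to Koenker (2004). Its large sample theory is due to Kato, Galvao and Montes-Rojas (2012), and Galvao and Wang (2015) study a minimum distance version. Galvao, Gu and Volgushev (2020) obtain a centered normal limit when the number of individuals $n$ is smaller than the number of periods $T$ by a logarithmic factor. Beyond that range an incidental parameter bias must be dealt with, see Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026).

Grouping promises to recover the discarded variation, since individuals who share an effect can be compared with each other. Following Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016), Gu and Volgushev (2019) bring this idea to quantile regression. With a fixed number of well separated groups, their convex clustering estimator finds the true partition and is as precise as an oracle that knows it. Yu, Gu and Volgushev (2022) prove group recovery for a wider class of models. Such guarantees are pointwise. Gu and Volgushev expect, in view of Leeb and P\"otscher (2008), that they cannot be made uniform when separation is lost. They leave open both uniformly valid inference and the case where no exact groups exist. Their application shows why this matters. It selects between 16 and 20 groups among 51 states, and they caution that the reduced standard errors ignore this selection.

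Later work relaxes the requirement of perfect classification in several ways. Dzemski and Okui (2020) allow a vanishing share of misclassified units. Akg\"un and Okui (2025) test hypotheses in linear panels conditionally on the estimated partition; without separation their target is a pseudo-true parameter that depends on the partition. Bonhomme, Lamadon and Manresa (2022) and Beyhum and Mugnier (2024) use clusters to approximate continuous heterogeneity, with covariates that depend smoothly on the latent variables. Chetverikov and Manresa (2022) name inference without separation as an open problem for linear grouped panels. To our knowledge, none of this work determines how much grouping is worth between the two extremes of separated groups and diffuse effects, or gives intervals that are valid and efficient throughout that range.

Our contribution is to answer both questions in the range of $(n,T)$ where, up to logarithms, ordinary fixed effects inference applies. The distribution $G$ of the effects is unrestricted apart from a moment bound and may change with $(n,T)$. In place of separation we assume that individuals with nearly equal effects have nearly the same distribution of designs. Under random sampling this Lipschitz condition holds automatically for groups that are a fixed distance apart. The results are summarized by the relation
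\[
\text{usable information}\;=\;\text{oracle information}\;-\;\text{weighted Bayes risk for the effects}.
\]
In particular, the value of latent groups does not depend on whether individuals can be classified. It depends on how well their effects can be estimated in mean square.

More precisely, we first give a method that turns any clustering or shrinkage rule, fitted on a training sample, into uniformly valid intervals (Theorem~\ref{th:valid}). Its information is at least that of fixed effects. It falls short of the oracle by at most the weighted squared error of the rule (Theorem~\ref{th:loss}). An empirical Bayes rule reduces this loss to the Bayes risk, provided that $n$ is large enough to learn the rule (Theorem~\ref{th:eb}). This holds for every $G$ when the noise level is common to all individuals. Under heteroskedasticity it holds for separated groups and for fixed $G$ with no singular continuous part. At asymmetric Laplace errors, with designs whose law is continuous in the effect, no valid procedure does better (Theorem~\ref{th:lower}). Proposition~\ref{pr:nec} shows that neither the Lipschitz condition nor the restriction on $n/T$ can be dropped. Note that the pointwise oracle property of Gu and Volgushev (2019) also covers $n$ much larger than $T$, which our results do not.

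Several ingredients have a history. For effects independent of the covariates, the role of the Fisher information of the between-individual error is known from Bickel (1982) and Park and Simar (1994). Its link with Bayes risk is due to Brown (1971), and we also use the identity of Stein (1981). Our empirical Bayes rule is a kernel estimate of the formula in Robbins (1956), in the style of Brown and Greenshtein (2009). The small noise limit of the Bayes risk for a fixed prior was found by Wu and Verd\'u (2011). Differencing among neighbors comes from the partially linear model (Yatchew, 1997), and it plays the part that orthogonal moments play in Belloni, Chernozhukov and Hansen (2014) and Beyhum and Mugnier (2024). The new point is a separation of scales. Dependence between effects and covariates can be removed at a coarse scale, while the structure of $G$ at scale $T^{-1/2}$ remains usable.

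Section~\ref{sec:meth} describes the method and Section~\ref{sec:th} states the assumptions and results. Section~\ref{sec:det} constructs the individual summaries that the method takes as input, and Section~\ref{sec:con} concludes. Proofs are in Section~\ref{sec:proofs}.

\section{Methodology}\label{sec:meth}

Individuals $i=1,\dots,n$ are drawn independently from a common population. Individual $i$ has an effect $\alpha_i\sim G$ and a distribution $P_i$ on $\R^p\times\R$, and the two may be dependent. Given $(\alpha_i,P_i)$, the pairs $(X_{it},u_{it})$, $t=1,\dots,T$, are i.i.d.\ from $P_i$. We observe $X_{it}$ and
\[
Y_{it}=\alpha_i+X_{it}^\top\beta+u_{it},\qquad P_i(u_{it}\le0\mid X_{it})=\tau ,
\]
for a fixed $\tau\in(0,1)$. Let $K\le\infty$ be the number of support points of $G$. Write $Z_{it}=(1,X_{it}^\top)^\top$ and $\gamma_i=(\alpha_i,\beta^\top)^\top$. Let $\E_i$ be expectation under $P_i$ and $f_i(\cdot|x)$ the conditional error density. Quantile regression for individual $i$ alone has asymptotic covariance
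\[
\Sigma_i:=J_i^{-1}H_iJ_i^{-1},\qquad J_i:=\E_i[f_i(0|X)ZZ^\top],\qquad H_i:=\tau(1-\tau)\E_i[ZZ^\top].
\]
Partition $\Sigma_i$ into intercept and slope blocks, and define
\begin{equation}\label{eq:wxs}
W_i:=\Sigma_{i,22}^{-1},\qquad x_i:=-W_i\Sigma_{i,21},\qquad s_i^2:=\Sigma_{i,11}-\Sigma_{i,12}W_i\Sigma_{i,21}.
\end{equation}
If $(a_i,b_i^\top)^\top\sim N(\gamma_i,\Sigma_i/T)$, then $b_i\sim N(\beta,W_i^{-1}/T)$ and $a_i+x_i^\top b_i\sim N(\alpha_i+x_i^\top\beta,s_i^2/T)$ are independent. These are the within and the between observation. When $f_i(0|x)=f_i$ does not depend on $x$, we have $x_i=\E_iX$, $s_i^2=\tau(1-\tau)/f_i^2$ and $W_i=\Var_i(X)/s_i^2$. Put
\begin{gather*}
\mu(a):=\frac{\E[s_i^{-2}x_i|\alpha_i=a]}{\E[s_i^{-2}|\alpha_i=a]},\qquad \xi_i:=s_i^{-2}\{x_i-\mu(\alpha_i)\},\\
I_{FE}:=\E W_i,\qquad I_{OR}:=I_{FE}+\E[s_i^2\xi_i\xi_i^\top].
\end{gather*}
In the normal model just described, generalized least squares has information $I_{FE}$ for $\beta$ with unrestricted effects, and $I_{OR}$ with finitely many known groups. By the Gauss--Markov theorem, the asymptotic slope covariances of fixed effects quantile regression and of the oracle in Gu and Volgushev (2019) are at least $I_{FE}^{-1}$ and $I_{OR}^{-1}$. Equality holds if $f_i(0|x)$ is a common constant.

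The method starts from summaries $(D_i,a_i,b_i,\hat\Sigma_i)$ that are computed for each individual separately, see Section~\ref{sec:det}. Here $D_i$ is a rough estimate of $\alpha_i$, and $(a_i,b_i)$ estimates $(\alpha_i,\beta)$ with covariance $\hat\Sigma_i/T$. Define $\hat W_i,\hat x_i,\hat s_i^2$ from $\hat\Sigma_i$ by \eqref{eq:wxs}. Let $\phi_v$ be the $N(0,v)$ density, $\ell:=\lceil\log n\rceil$ and $n_0:=\lfloor n/\ell\rfloor$. Set aside two disjoint training sets $\Nc_1,\Nc_2$ of $n_0$ individuals each. The main sample $\Nc$ consists of the others, after dropping fewer than $\ell$ so that its size $N$ is a multiple of $\ell$. Thus $N/n\to1$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Training.} Put $v:=\max_{i\in\Nc_1}\hat s_i^2+1/\ell$ and $\kappa_i:=\max(v-\hat s_i^2,1/\ell)$. From the data of $\Nc_1\cup\Nc_2$, choose by any method a measurable \emph{rule} $d:\R\to[-\ell,\ell]$. Let $d_i:=d*\phi_{\kappa_i}$.
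\item \emph{Shrinkage.} With sums over $\Nc$, compute $\hat I_{FE}:=N^{-1}\sum_i\hat W_i$ and
\[
\tilde\beta:=\hat I_{FE}^{-1}\frac1N\sum_i\hat W_ib_i,\qquad R_i:=\sqrt T\{a_i+\hat x_i^\top(b_i-\tilde\beta)\},\qquad \hat\alpha_i:=\frac{R_i-d_i(R_i)}{\sqrt T}.
\]
\item \emph{Comparison of neighbors.} Sort $\Nc$ by $D_i$ and cut it into consecutive blocks $B$ of size $\ell$. For $i\in B$ put
\[
\bar x_B:=\frac{\sum_{j\in B}\hat s_j^{-2}\hat x_j}{\sum_{j\in B}\hat s_j^{-2}},\qquad \hat\xi_i:=\hat s_i^{-2}(\hat x_i-\bar x_B),\qquad \zeta_B:=\sum_{j\in B}\hat\xi_jd_j(R_j).
\]
With an independent $e\sim N(0,\Id_p)$, compute
\[
S:=\frac1{\sqrt N}\sum_B\zeta_B+\frac e{\sqrt\ell},\qquad \hat\Omega:=\frac1N\sum_B\zeta_B\zeta_B^\top+\frac{\Id}\ell,\qquad \hat\Gamma:=\frac1N\sum_i\hat s_i^2\hat\xi_i\hat\xi_i^\top d_i'(R_i).
\]
\item \emph{Output.} Report
\[
\hat I:=\hat I_{FE}+\hat\Gamma\hat\Omega^{-1}\hat\Gamma,\qquad \hat\beta:=\tilde\beta+(NT)^{-1/2}\hat I^{-1}\hat\Gamma\hat\Omega^{-1}S .
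\]
The level $1-q$ interval for $c^\top\beta$ is $c^\top\hat\beta\pm z_q\{c^\top\hat I^{-1}c/(NT)\}^{1/2}$, where $z_q:=\Phi^{-1}(1-q/2)$ and $\Phi$ is the standard normal distribution function.
\end{enumerate}
\medskip

The convolution in Step 1 is what makes an arbitrary rule safe. Apart from a few individuals, the sampling variance $\hat s_i^2$ and the smoothing variance $\kappa_i$ add up to the same number $v$. The shrinkage bias of $\hat\alpha_i$ is then a function of $\alpha_i$ alone. It may be large and rough, but it is nearly uncorrelated with $\hat\xi_i$.

Let $[y]_\ell$ denote $y$ truncated to $[-\ell,\ell]$. Any clustering method, including convex clustering, yields centers $\hat c_k$ and hence the rule $d(r)=[r-\sqrt T\hat c_{k(r)}]_\ell$, where $\sqrt T\hat c_{k(r)}$ is the scaled center nearest to $r$. Our preferred choice needs no clusters. For $j\in\Nc_2$, define $R_j$ as in Step 2 with $\tilde\beta$ computed from $\Nc_1$, and take
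\begin{equation}\label{eq:eb}
\hat g(r):=\frac1{n_0}\sum_{j\in\Nc_2}\phi_{\kappa_j}(r-R_j),\qquad d(r):=\big[-v\,\hat g'(r)/\hat g(r)\big]_\ell .
\end{equation}

\section{Theoretical analysis}\label{sec:th}

The first assumption takes the place of a group structure. Let $\nu_a$ be the conditional law of $\Sigma_i$ given $\alpha_i=a$, and let $\mathcal W_1$ be the Wasserstein distance.
\begin{itemize}
\item[(L)] $\mathcal W_1(\nu_a,\nu_{a'})\le L|a-a'|$ for all $a,a'$ in a set $\mathcal A$ with $G(\mathcal A)=1$.
\end{itemize}
The others are regularity conditions. The first two are to hold for almost every $P_i$.
\begin{itemize}
\item[(A1)] $\|Z_{it}\|\le M$ and $\lambda_{\min}(\E_i[ZZ^\top])\ge1/M$.
\item[(A2)] $f_i(u|x)\le M$, $f_i(0|x)\ge1/M$ and $|f_i(u|x)-f_i(u'|x)|\le M|u-u'|$.
\item[(A3)] $\E\alpha_i^4\le M$.
\end{itemize}
Denote by $\Pc(M,L)$ the class of all populations, with any $\beta$, that satisfy (L) and (A1)--(A3). The growth condition is
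\begin{itemize}
\item[(R)] $n\to\infty$ and $n(\log T)^k/T\to0$ for every $k$.
\end{itemize}

By (A1) and (A2), the $\Sigma_i$ lie in a compact set of positive definite matrices. If the support points of $G$ are at least $\eps_0$ apart, as in Gu and Volgushev (2019), then (L) holds with $L$ of order $1/\eps_0$, however the groups differ. It also holds for every $G$ if $\Sigma_i$ is a uniformly Lipschitz function of $\alpha_i$ that otherwise depends only on variables independent of $\alpha_i$. What (L) excludes is that two nearly equal effects come with very different covariates.

Throughout, the population may change with $(n,T)$. We write $A\succeq A'-o_P(1)$ if the negative part of the smallest eigenvalue of $A-A'$ tends to zero in probability.

\subsection{Analysis of Algorithm 1 for an arbitrary rule}

\begin{theorem}\label{th:valid}
Assume (R). For every $c\neq0$ and every method of choosing the rule $d$,
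\[
\sup_{\PP\in\Pc(M,L)}\ \sup_{y\in\R}\ \Big|\PP\Big(\frac{\sqrt{NT}\,c^\top(\hat\beta-\beta)}{(c^\top\hat I^{-1}c)^{1/2}}\le y\Big)-\Phi(y)\Big|\to0 .
\]
\end{theorem}

The rule therefore affects only the length of the interval. The next result says how.

\begin{theorem}\label{th:loss}
Assume (R). Along any sequence in $\Pc(M,L)$ and for any rule, $\hat I\succeq I_{FE}-o_P(1)$ and
\[
\hat I\succeq I_{OR}-\hat\Mc-o_P(1),\qquad\text{where}\quad \hat\Mc:=\frac TN\sum_{i\in\Nc}\hat\xi_i\hat\xi_i^\top(\hat\alpha_i-\alpha_i)^2 .
\]
\end{theorem}

\subsection{The efficiency bound}

Let $\theta:=\sqrt T\alpha$ with $\alpha\sim G$, and let $\eps\sim N(0,1)$ be independent of $\alpha$. For $w>0$, let $g_w$ be the density of $\theta+\sqrt w\eps$ and put
\begin{gather*}
\delta_w(r):=r-\E[\theta\mid\theta+\sqrt w\eps=r]=-w\,g_w'(r)/g_w(r),\\
m(a,w):=\int\{z-\delta_w(\sqrt Ta+z)\}^2\phi_w(z)\,dz .
\end{gather*}
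Thus $m(a,w)$ is the mean squared error of the posterior mean of $\theta$ when $\alpha=a$ and the noise variance is $w$. The central quantity of this paper is
\[
I_*:=I_{OR}-\E\big[\xi_i\xi_i^\top m(\alpha_i,s_i^2)\big].
\]
To learn $\delta_w$ we need
\begin{itemize}
\item[(E)] $\min(K,\sqrt T)(\log n)^k/n\to0$ for every $k$.
\end{itemize}
This is automatic for bounded $K$. Both (R) and (E) hold for all $G$ if $n\asymp T^b$ with $1/2<b<1$.

\begin{theorem}\label{th:eb}
Assume (R) and (E), and use the rule \eqref{eq:eb}. Along any sequence in $\Pc(M,L)$,
\begin{equation}\label{eq:general}
\hat I\succeq I_{OR}-\E\big[\xi_i\xi_i^\top m(\alpha_i,w)\big]\big|_{w=v}-o_P(1).
\end{equation}
Moreover, $\hat I\succeq I_*-o_P(1)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The noise level $s_i^2$ is the same for all individuals, and $G$ is arbitrary.
\item[(b)] $G$ is fixed and has no singular continuous part. Here, with $A$ the set of atoms of $G$,
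\[
I_*=I_{FE}+\E\big[s_i^2\xi_i\xi_i^\top1\{\alpha_i\in A\}\big]+o(1).
\]
\item[(c)] The support points of $G$ are at least $\Delta$ apart, with $\sqrt T\Delta\to\infty$. Here $\hat I\succeq I_{OR}-o_P(1)$.
\end{enumerate}
\end{theorem}

In case (b) the atoms may be infinitely many and may lie inside the continuous part. In case (c), $\sqrt T\Delta$ may diverge so slowly that exact recovery of the groups is impossible.

For the converse we use error laws that carry no information beyond the quantile, and designs that do not reveal the effect at a fine scale. Let $\rho_\tau$ be the check function and $\Pi_a$ the conditional law of $P_i$ given $\alpha_i=a$.
\begin{itemize}
\item[(F)] Under $P_i$, the error is independent of the covariates and has the asymmetric Laplace density $f_i\exp\{-f_i\rho_\tau(u)/(\tau(1-\tau))\}$, where the number $f_i$ may vary with $i$. Moreover, $\|\Pi_a-\Pi_{a'}\|_{TV}\le\omega(|a-a'|)$ on $\mathcal A$, for a fixed bounded increasing function $\omega$ with $\omega(0+)=0$.
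\end{itemize}
Call a possibly randomized interval for $c^\top\beta$ \emph{honest} over a class if the lower limit of its smallest coverage probability over the class is at least $1-q$.

\begin{theorem}\label{th:lower}
Let $\min(n,T)\to\infty$ and let $\PP_n\in\Pc(M,L)$ satisfy (F). Suppose that an interval for $c^\top\beta$, $c\ne0$, is honest over $\Pc(2M,2L)$, and that with $\PP_n$-probability tending to one its length is at most $2y\{c^\top I_*^{-1}c/(nT)\}^{1/2}$. Then $y\ge z_q$.
\end{theorem}

The proof exhibits a locally asymptotically normal submodel with information $I_*+o(1)$, so the usual bounds for point estimators follow as well. The competing interval may be tailored to $\PP_n$, and in particular to $G$. Under (F), Algorithm 1 with the rule \eqref{eq:eb} is therefore efficient in all three cases of Theorem~\ref{th:eb}.

The next result shows that (L) and the restriction on $n/T$ are not artifacts of the method. Let $p=1$ and $X_{it}=x_i+e_{it}$, where $x_i$ and $e_{it}$ are independent random signs. Let the errors be as in (F) with $s_i=1$, and let $\alpha_i\sim N(0,1/T)$ be independent of everything else. Call this population $\PP^\circ_n$. It belongs to $\Pc(M,0)$ for $M$ large, and it has $I_{FE}=1$, $I_*=3/2$ and $I_{OR}=2$.

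\begin{proposition}\label{pr:nec}
Let $\min(n,T)\to\infty$, and let $L_n\in(0,\infty]$ satisfy $L_n\sqrt{n/T}\to\infty$. Suppose that an interval for $\beta$ is honest over $\Pc(M,L_n)$, and that with $\PP^\circ_n$-probability tending to one its length is at most $2y(nT)^{-1/2}$. Then $y\ge z_q$.
\end{proposition}

At $\PP_n^\circ$ the whole gain thus disappears if (L) is dropped, or if $L>0$ is fixed and $n/T\to\infty$.

\subsection{The value of a given configuration of groups}

Suppose that $s_i^2=s^2$ and that $\E[\xi_i\xi_i^\top|\alpha_i]$ is constant. Since $\E m(\alpha,w)=w-\int\delta_w^2g_w$,
\[
I_*=(1-\Psi)I_{FE}+\Psi I_{OR},\qquad \Psi:=s^2\int(g_{s^2}')^2/g_{s^2}\in[0,1].
\]
So $\Psi$ is the share of the oracle gain that can be realized.

\begin{proposition}\label{pr:psi}
(i) For any positions and sizes of $K$ groups, $\Psi\ge2/(\pi K^2)$.

(ii) Let $G$ put equal weights on $K$ centers drawn independently and uniformly from $[0,1]$. If $T\to\infty$ and $Ks/\sqrt T\to\lambda\in[0,\infty]$, then the mean of $\Psi$ over the centers converges to
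\[
\Psi(\lambda):=\int_0^\infty\Big(\int\phi_1'(z)^2e^{-y\phi_1(z)}dz\Big)\exp\Big\{-\lambda\int\big(1-e^{-y\phi_1(z)}\big)dz\Big\}dy .
\]
This function decreases strictly from $\Psi(0)=1$ to $\Psi(\infty)=0$.
\end{proposition}

A bounded number of groups therefore yields a positive share of the oracle gain at every separation. Randomly placed groups yield all of it when $K=o(\sqrt T)$ and none of it when $K/\sqrt T\to\infty$.

\begin{remark}
There is no conflict with Leeb and P\"otscher (2008), because $\hat\beta$ attains the bound of Theorem~\ref{th:lower} and is not superefficient. The limits of adaptation in Armstrong and Koles\'ar (2018) and the pretest failure in Guggenberger (2010) rest on alternatives in which a tiny shift of the nuisance component is aligned with the covariates. Proposition~\ref{pr:nec} uses such alternatives. Under (L) and (R) they fall outside the model.
\end{remark}

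\section{Details on the individual summaries in Algorithm 1}\label{sec:det}

We need individual estimates whose joint law over all $n$ individuals is close to normal, with known covariances. The following construction achieves this without further smoothness. It applies to a stretch of $U$ periods of one individual. Cut the stretch into three parts of length $U_0:=\lfloor U/\log U\rfloor$, numbered $0,1,2$, and a last part of length $U_1:=U-3U_0$. Let $\tilde\gamma$ be the quantile regression estimate from part $0$. For $k=1,2$, compute from part $k$
\[
\hat J_k:=\frac{\sqrt U}{2U_0}\sum_t1\{|Y_t-Z_t^\top\tilde\gamma|\le U^{-1/2}\}Z_tZ_t^\top,\qquad \hat H_k:=\frac{\tau(1-\tau)}{U_0}\sum_tZ_tZ_t^\top,
\]
and $\Sigma^{(k)}:=\hat J_k^{-1}\hat H_k\hat J_k^{-1}$. Put $\Sigma^*:=\Sigma^{(1)}+\Id/\log U$. Draw $\eta\sim N(0,\Sigma^*-\Sigma^{(2)})$ and compute from the last part
\[
\gamma^*:=\tilde\gamma+\hat J_2^{-1}\frac1{U_1}\sum_tZ_t\big(\tau-1\{Y_t\le Z_t^\top\tilde\gamma\}\big)+\frac\eta{\sqrt{U_1}} .
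\]

Apply this to the first $\lfloor T/\log T\rfloor$ periods. Let $D_i$ be the intercept of $\gamma^*$ plus independent centered normal noise of variance $(\log T)^2/T-\Sigma^*_{11}/U_1$. Then apply it to the remaining periods, and set $(a_i,b_i^\top)^\top:=\gamma^*$ and $\hat\Sigma_i:=(T/U_1)\Sigma^*$. If an inverse or a normal law above does not exist, return zero estimates and identity matrices for that stretch.

We write $\tO(y)$ for a quantity bounded by $Cy(\log T)^C$, with $C$ depending only on $M,L,p,\tau$.

\begin{proposition}\label{pr:gauss}
Assume (A1) and (A2), and let $T$ be large. Given $(\alpha_i,P_i)$, the law of $(D_i,a_i,b_i,\hat\Sigma_i)$ is within squared Hellinger distance $\tO(1/T)$ of a law with the following properties.
\begin{enumerate}
\item[(i)] $D_i\sim N(\alpha_i,(\log T)^2/T)$, independently of $(a_i,b_i,\hat\Sigma_i)$.
\item[(ii)] Given $\hat\Sigma_i$, $(a_i,b_i^\top)^\top\sim N(\gamma_i,\hat\Sigma_i/T)$.
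\item[(iii)] For constants $c_T\to1$ and $c_T'\to0$, the matrix $\hat\Sigma_i-c_T\Sigma_i-c_T'\Id$ is $\tO(T^{-1/4})$ surely, and its mean is $\tO(T^{-1/2})$.
\item[(iv)] Every event determined by $\hat\Sigma_i$ has at most twice its actual probability.
\end{enumerate}
\end{proposition}

\section{Conclusions and future extensions}\label{sec:con}

When the designs depend smoothly on the effects and $n$ is smaller than $T$ in the sense of (R), the gain from latent groups is compatible with uniformly valid inference. Its size is governed by the Bayes risk for the effects. Neither the number of groups nor their membership has to be estimated.

Three questions remain. First, if the noise levels differ across individuals and $G$ has structure at scale $T^{-1/2}$, the guarantee \eqref{eq:general} need not match $I_*$, and we do not know the exact bound. Second, the blocks use the ordering of scalar effects, so grouped slopes require another device. Third, our results are first order asymptotics for a randomized procedure whose sample splits and logarithmic tuning sequences were chosen for the proofs. We have not studied its finite sample behavior, and a practical version would need cross-fitting and calibration.

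\section*{References}
\begingroup\small\parindent0pt\parskip2pt
Akg\"un, O., and R. Okui (2025): Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Arellano, M., A. Higgins, and M. Weidner (2026): Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Armstrong, T. B., and M. Koles\'ar (2018): Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.

Belloni, A., V. Chernozhukov, and C. Hansen (2014): Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies}, 81, 608--650.

Beyhum, J., and M. Mugnier (2024): Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

Bickel, P. J. (1982): On adaptive estimation. \emph{Annals of Statistics}, 10, 647--671.

Bonhomme, S., T. Lamadon, and E. Manresa (2022): Discretizing unobserved heterogeneity. \emph{Econometrica}, 90, 625--643.

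Bonhomme, S., and E. Manresa (2015): Grouped patterns of heterogeneity in panel data. \emph{Econometrica}, 83, 1147--1184.

Brown, L. D. (1971): Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Annals of Mathematical Statistics}, 42, 855--903.

Brown, L. D., and E. Greenshtein (2009): Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. \emph{Annals of Statistics}, 37, 1685--1704.

Chetverikov, D., and E. Manresa (2022): Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

Chiang, H. D., and W. B. Wu (2026): Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Dzemski, A., and R. Okui (2020): Convergence rate of estimators of clustered panel models with misclassification. arXiv:2008.04708.

Galvao, A. F., J. Gu, and S. Volgushev (2020): On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics}, 218, 178--215.

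Galvao, A. F., and L. Wang (2015): Efficient minimum distance estimator for quantile regression fixed effects panel data. \emph{Journal of Multivariate Analysis}, 133, 1--26.

Gu, J., and S. Volgushev (2019): Panel data quantile regression with grouped fixed effects. \emph{Journal of Econometrics}, 213, 68--91. arXiv:1801.05041.

Guggenberger, P. (2010): The impact of a Hausman pretest on the size of a hypothesis test: the panel data case. \emph{Journal of Econometrics}, 156, 337--343.

Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012): Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics}, 170, 76--91.

Koenker, R. (2004): Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis}, 91, 74--89.

Koenker, R. (2005): \emph{Quantile Regression}. Cambridge University Press.

Le Cam, L., and G. L. Yang (1988): On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics}, 16, 483--520.

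Leeb, H., and B. M. P\"otscher (2008): Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics}, 142, 201--211.

Park, B. U., and L. Simar (1994): Efficient semiparametric estimation in a stochastic frontier model. \emph{Journal of the American Statistical Association}, 89, 929--936.

Robbins, H. (1956): An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium}, 1, 157--163.

Stein, C. M. (1981): Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1135--1151.

Su, L., Z. Shi, and P. C. B. Phillips (2016): Identifying latent structures in panel data. \emph{Econometrica}, 84, 2215--2264.

van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}. Springer.

Wu, Y., and S. Verd\'u (2011): MMSE dimension. \emph{IEEE Transactions on Information Theory}, 57, 4857--4879.

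Yatchew, A. (1997): An elementary estimator of the partial linear model. \emph{Economics Letters}, 57, 135--143.

Yu, L., J. Gu, and S. Volgushev (2022): Group structure estimation for panel data -- a general approach. arXiv:2201.01793.

Zhai, A. (2018): A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probability Theory and Related Fields}, 170, 821--845.
\par\endgroup

\section{Proofs}\label{sec:proofs}

We argue along an arbitrary sequence of populations and rules, which gives uniformity. Constants $C$ depend only on $M,L,p,\tau$. A quantity is \emph{negligible} if it is $O_P(\ell^{-k})$ for every $k$. This property survives multiplication by powers of $\ell$. Under (R), negative powers of $n$ and $\tO(\sqrt{n/T})$ are negligible.

Squared Hellinger distance is subadditive over independent individuals. Under (R), replacing the law of the summaries by the law in Proposition~\ref{pr:gauss}, for any set of individuals, therefore changes probabilities by $o(1)$. This holds jointly with the $(\alpha_i,P_i)$ and with the data of all other individuals. We make the replacement for $\Nc$ in Section~\ref{ss:1} and for all individuals in Section~\ref{ss:2}. The $\hat\Sigma_i$ concerned then lie in a fixed compact convex set of positive definite matrices, on which the maps in \eqref{eq:wxs} are smooth. In particular, $\hat x_i$ and $\hat\xi_i$ are bounded. By (L), $\mu$ is bounded and Lipschitz on $\mathcal A$.

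\subsection{Proof of Theorems~\ref{th:valid} and~\ref{th:loss}}\label{ss:1}

Let $\Fc$ be generated by the training data, the rule and $(\alpha_i,D_i)_{i\in\Nc}$. The blocks are $\Fc$-measurable. By Proposition~\ref{pr:gauss}(i), given $\Fc$ the pairs $(P_i,\hat\Sigma_i)$, $i\in\Nc$, are independent, each with its conditional law given $\alpha_i$. Let $\Sc$ be generated by $\Fc$ and these pairs. Call $i$ \emph{regular} if $\hat s_i^2+\kappa_i=v$, that is, if $\hat s_i^2\le\max_{j\in\Nc_1}\hat s_j^2$. The following lemma is proved at the end of this subsection.

\begin{lemma}\label{lem:block}
There are $\Fc$-measurable numbers $e_B\ge0$ and matrices $V_B\succeq0$ such that $n^{-1/2}\sum_Be_B$ is negligible and the following hold.
\begin{enumerate}
\item[(a)] $\sum_{i\in B}\PP(i\text{ is not regular}\mid\Fc)\le e_B$.
\item[(b)] For $i\ne j$ in $B$, up to errors of norm at most $Ce_B$,
\[
\E[\hat\xi_i|\Fc]=0,\qquad \E[\hat\xi_i\bar x_B^\top|\Fc]=0,\qquad \E[\hat\xi_i\hat\xi_i^\top|\Fc]=V_B,\qquad \E[\hat\xi_i\hat\xi_j^\top|\Fc]=-\frac{V_B}{\ell-1}.
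\]
\item[(c)] $N^{-1}\sum_i\E[\|\hat\xi_i-\xi_i\|^2|\Fc]=o_P(1)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{th:valid}.}

\noindent\textbf{Step 1: linearization.} Put $\theta_i:=\sqrt T\alpha_i$ and $h:=\sqrt{NT}(\beta-\tilde\beta)$. Then
\[
R_i=R_i^0+\hat x_i^\top h/\sqrt N,\qquad R_i^0:=\theta_i+\hat s_i\eps_i .
\]
By Proposition~\ref{pr:gauss}(ii), given $\Sc$ the $\eps_i$ and the vector $Z_0:=-\hat I_{FE}^{1/2}h$ are independent and standard normal. A superscript $0$ will mean that $R_i$ is replaced by $R_i^0$. Since $\kappa_i\ge1/\ell$, we have $|d_i|\le\ell$, $|d_i'|\le\ell^{3/2}$ and $|d_i''|\le\ell^2$. As $h=O_P(1)$, Taylor's theorem shows that $\hat\Gamma-\hat\Gamma^0$ and $\hat\Omega-\hat\Omega^0$ are negligible. Using $\hat x_i=\hat s_i^2\hat\xi_i+\bar x_B$, it also shows that up to a negligible term
\begin{equation}\label{eq:lin}
S=S^0+(\hat\Gamma^0+\Lambda)h,\qquad \Lambda:=\frac1N\sum_B\sum_{i\in B}\hat\xi_i\bar x_B^\top d_i'(R_i^0).
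\end{equation}

\noindent\textbf{Step 2: centering.} For regular $i$,
\begin{equation}\label{eq:key}
\E[d_i(R_i^0)|\Sc]=(d*\phi_v)(\theta_i)=:\bar d_i,\qquad \E[d_i'(R_i^0)|\Sc]=(d*\phi_v)'(\theta_i).
\end{equation}
The right-hand sides are $\Fc$-measurable and bounded by $\ell^{3/2}$. Lemma~\ref{lem:block}(a),(b) now gives
\[
\|\E[\zeta_B^0|\Fc]\|\le\Big\|\sum_{i\in B}\bar d_i\,\E[\hat\xi_i|\Fc]\Big\|+C\ell e_B\le C\ell^2e_B .
\]
Hence $\E[S^0|\Fc]$ is negligible. So is $N^{-1}\sum_B\|\E[\zeta_B^0|\Fc]\|^2$, because $\|\zeta_B^0\|\le C\ell^2$. In the same way, $\E[\Lambda|\Fc]$ is negligible.

\noindent\textbf{Step 3: normal limit.} Define the $\Fc$-measurable matrices
\[
\bar I:=\E[\hat I_{FE}|\Fc],\qquad \Gamma:=\E[\hat\Gamma^0|\Fc],\qquad \Omega:=\Var(S^0|\Fc),\qquad I:=\bar I+\Gamma\Omega^{-1}\Gamma .
\]
Given $\Fc$, the contributions of the blocks to $\hat I_{FE},\hat\Gamma^0,\hat\Omega^0$ and $\Lambda$ are independent and bounded by $C\ell^4/N$. By Chebyshev's inequality and Step 2, $\hat I_{FE}-\bar I$, $\hat\Gamma-\Gamma$, $\hat\Omega-\Omega$ and $\Lambda$ are negligible. All these matrices, and the inverses of $\Omega,\hat\Omega,I,\hat I$, have norms bounded by a power of $\ell$. Thus $\hat I-I$ is negligible too. From \eqref{eq:lin} we obtain, up to negligible terms,
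\[
\sqrt{NT}(\hat\beta-\beta)=-h+I^{-1}\Gamma\Omega^{-1}(S^0+\Gamma h)=I^{-1}\big\{\bar I^{1/2}Z_0+\Gamma\Omega^{-1}(S^0-\E[S^0|\Fc])\big\}.
\]
Given $\Fc$, the last expression has mean zero and covariance exactly $I^{-1}$. Multiply it by $c^\top/(c^\top I^{-1}c)^{1/2}$. The result is the sum of a normal variable and independent centered block terms, each bounded by $C\ell^C/\sqrt N$. The Berry--Esseen theorem, applied conditionally, completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:loss}.} The first claim follows from $\hat I\succeq\hat I_{FE}$, Proposition~\ref{pr:gauss}(iii) and the law of large numbers. For the second, let $\bar A$, $Q$ and $\Mc$ be the conditional means given $\Fc$ of
\[
\frac1N\sum_i\hat s_i^2\hat\xi_i\hat\xi_i^\top,\qquad \frac1N\sum_i\hat\xi_i\hat\xi_i^\top d_i(R_i^0)^2,\qquad \frac1N\sum_i\hat\xi_i\hat\xi_i^\top\{\hat s_i\eps_i-d_i(R_i^0)\}^2 .
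\]
As in Steps 1 and 3, $\hat\Mc-\Mc$ is negligible. By Lemma~\ref{lem:block}(c), $\bar A=I_{OR}-I_{FE}+o_P(1)$. Stein's identity $\E[\hat s_i\eps_id_i(R_i^0)|\Sc]=\hat s_i^2\E[d_i'(R_i^0)|\Sc]$ yields
\begin{equation}\label{eq:stein}
\Mc=\bar A-2\Gamma+Q .
\end{equation}

Next we compare $\Omega$ with $Q$. By \eqref{eq:key} and Lemma~\ref{lem:block}, up to an error $C\ell^4e_B$ the terms with $i\ne j$ in $\E[\zeta_B^0\zeta_B^{0\top}|\Fc]$ add up to
\[
-\frac{V_B}{\ell-1}\sum_{i\ne j}\bar d_i\bar d_j\preceq\frac1{\ell-1}\sum_{i\in B}\bar d_i^{\,2}V_B .
\]
By Jensen's inequality, $\bar d_i^{\,2}V_B\preceq\E[\hat\xi_i\hat\xi_i^\top d_i(R_i^0)^2|\Fc]+C\ell^2e_B\Id$. With $\varrho:=1-1/\ell$, it follows that $\varrho\Omega\preceq Q+o_P(1)\Id$. Since $(\Gamma-\varrho\Omega)\Omega^{-1}(\Gamma-\varrho\Omega)\succeq0$, equation \eqref{eq:stein} gives
\[
\Gamma\Omega^{-1}\Gamma\succeq2\varrho\Gamma-\varrho^2\Omega\succeq\varrho(2\Gamma-Q)-o_P(1)=\varrho(\bar A-\Mc)-o_P(1)\succeq\bar A-\Mc-o_P(1).
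\]
The last step uses that $\Mc\succeq0$ and that $\bar A$ is bounded. Adding $\bar I=I_{FE}+o_P(1)$ proves the claim. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:block}.} Let $F$ be a function of one matrix with bounded first and second derivatives. Expand it around $c_T\Sigma_i+c_T'\Id$ and use Proposition~\ref{pr:gauss}(iii) and (L). For $a,a'\in\mathcal A$ this gives
\begin{equation}\label{eq:lip}
\big|\E[F(\hat\Sigma_i)|\alpha_i=a]-\E[F(\hat\Sigma_i)|\alpha_i=a']\big|\le C_F(|a-a'|+r_T),\qquad r_T=\tO(T^{-1/2}),
\end{equation}
where $C_F$ depends on $F$ only through the derivative bounds. Let $r_B$ be the range of the $\alpha_i$ in $B$, and define
\[
e_B:=\ell(r_B+r_T)+\sum_{i\in B}\PP(i\text{ is not regular}\mid\Fc).
\]
Then (a) holds. The ranges of the $D_i$ in the blocks add up to at most $2\max_i|D_i|$. By (A3),
\[
\sum_Br_B\le2\max_i|D_i|+2\sum_i|D_i-\alpha_i|=O_P\big(n^{1/4}+nT^{-1/2}\log T\big).
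\]
By exchangeability and Proposition~\ref{pr:gauss}(iv), a given individual fails to be regular with probability at most $2/(n_0+1)$. Hence $n^{-1/2}\sum_Be_B$ is negligible.

Each quantity in (b) is a function of $(\hat\Sigma_j)_{j\in B}$ whose first and second derivatives in any single argument are bounded by $C$. Fix a member of $B$, and replace the conditional laws of the $\hat\Sigma_j$ one at a time by the law belonging to that member. By \eqref{eq:lip}, the total error is at most $Ce_B$. After the replacement the members of $B$ are exchangeable. Let $V_B$ be the resulting second moment of $\hat\xi_i$. The other three formulas then hold exactly, because $\sum_{i\in B}\hat\xi_i=0$.

For (c), note that $\hat\Sigma_j-\Sigma_j\to0$ uniformly and that $\mu$ is Lipschitz. For $i\in B$ this gives
\[
\|\hat\xi_i-\xi_i\|\le o(1)+Cr_B+C\Big\|\ell^{-1}\sum_{j\in B}\xi_j\Big\|.
\]
Given $\Fc$, the $\xi_j$ are independent, bounded and centered, so the last term has conditional mean $O(\ell^{-1/2})$. The average of the $r_B$ is $o_P(1)$. Since $\hat\xi_i-\xi_i$ is bounded, (c) follows. \hfill$\Box$

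\subsection{Proof of Theorem~\ref{th:eb}}\label{ss:2}

Fix $0<w_-<w_+$ such that $s_i^2$, $\hat s_i^2$ and $v$ lie in $[w_-,w_+]$. We often use that $\phi_w\le(w'/w)^{1/2}\phi_{w'}$ for $w\le w'$. The next three lemmas are proved at the end of this subsection.

\begin{lemma}\label{lem:stab}
Let $Q_n$ be probability measures and $Q_n'$ finite measures for a pair $(z,O)$ with $z$ real. Assume that $\|Q_n-Q_n'\|_{TV}\to0$ and that $\int z^2d(Q_n+Q_n')$ is bounded. Then the conditional means of $z$ given $O$ under $Q_n$ and under $Q'_n$ differ by $o(1)$ in $Q_n$-probability.
\end{lemma}

\begin{lemma}\label{lem:env}
Uniformly in $G$ and $T$, the following hold.
\begin{enumerate}
\item[(a)] $\int\sup_{w\in[w_-,w_+]}\delta_w(r)^4\,g_{w_+}(r)\,dr\le C$.
\item[(b)] If $w,w'\in[w_-,w_+]$ and $w-w'\to0$, then $\int|m(a,w)-m(a,w')|\,G(da)\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:learn}
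Under (E), the rule \eqref{eq:eb} satisfies $\int(d-\delta_v)^2g_v=o_P(1)$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{th:eb}.} By the proof of Theorem~\ref{th:loss}, it suffices to bound $\Mc$. Individuals that are not regular contribute a negligible amount, by Lemma~\ref{lem:block}(a). For regular $i$, let $z_i:=\hat s_i\eps_i+\sqrt{\kappa_i}\eps_i'$ with an independent standard normal $\eps_i'$. Then $z_i\sim N(0,v)$ given $\Sc$, and
\begin{equation}\label{eq:rb}
\hat s_i\eps_i-d_i(R_i^0)=\E\big[z_i-d(\theta_i+z_i)\,\big|\,\Sc,\eps_i\big].
\end{equation}

\noindent\textbf{Step 1: the general bound and case (a).} Let $\hat m(a):=\int\{z-d(\sqrt Ta+z)\}^2\phi_v(z)dz$. Jensen's inequality in \eqref{eq:rb} gives
\[
\Mc\preceq\frac1N\sum_i\E[\hat\xi_i\hat\xi_i^\top|\Fc]\,\hat m(\alpha_i)+o_P(1)\Id .
\]
By Lemma~\ref{lem:learn} and the Cauchy--Schwarz inequality, $\int|\hat m(a)-m(a,v)|G(da)=o_P(1)$. The $\alpha_i$, $i\in\Nc$, are independent of the training data, so we may replace $\hat m(\alpha_i)$ by $m(\alpha_i,v)$. By Lemma~\ref{lem:env}(a), $\int m(a,v)^2G(da)\le C$. Lemma~\ref{lem:block}(c) then allows us to replace $\hat\xi_i$ by $\xi_i$, and Chebyshev's inequality yields \eqref{eq:general}. In case (a) we have $v=s_i^2+o(1)$, and Lemma~\ref{lem:env}(b) finishes the argument.

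\noindent\textbf{Step 2: cases (b) and (c).} Suppose that for some set $A$,
\begin{equation}\label{eq:split}
\iint\big\{\delta_v(\sqrt Ta+z)-z1_A(a)\big\}^2\phi_v(z)\,dz\,G(da)=o_P(1).
\end{equation}
By Lemma~\ref{lem:learn}, the same holds with $d$ in place of $\delta_v$. By \eqref{eq:rb}, $\hat s_i\eps_i-d_i(R_i^0)$ then differs from $\hat s_i\eps_i1\{\alpha_i\notin A\}$ by $o_P(1)$ in mean square. Hence $\Mc=\E[s_i^2\xi_i\xi_i^\top1\{\alpha_i\notin A\}]+o_P(1)$.

In case (c), take $A=\R$. Estimating $\theta$ by the nearest scaled support point gives an error of at most $2|z|1\{|z|\ge\sqrt T\Delta/2\}$. The posterior mean has no larger risk, so \eqref{eq:split} holds.

In case (b), let $A$ be the set of atoms. We claim that for $G$-almost every $a$ and every $z$,
\[
\delta_w(\sqrt Ta+z)\to z1_A(a)\qquad\text{uniformly in }w\in[w_-,w_+].
\]
If $a$ is an atom, then $g_w(\sqrt Ta+z)\ge G(\{a\})\phi_w(z)$. Also, by dominated convergence,
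\[
\int\sqrt T|a'-a|\,\phi_{w_+}\big(z-\sqrt T(a'-a)\big)\,G(da')\to0 .
\]
So the posterior mean of $\theta-\sqrt Ta$ tends to zero, as claimed. Now let $g$ be the density of the absolutely continuous part. By Lebesgue's differentiation theorem, $G$-almost every $a\notin A$ has $g(a)>0$ and $|G-g(a)\mathrm{Leb}|([a-r,a+r])=o(r)$ as $r\to0$. The kernels $\phi_w(z-\cdot)$ and $\phi_w'(z-\cdot)$ have a common Gaussian majorant. Therefore $\sqrt Tg_w(\sqrt Ta+z)\to g(a)$ and $\sqrt Tg_w'(\sqrt Ta+z)\to0$ uniformly in $w$, which proves the claim. Lemma~\ref{lem:env}(a) supplies uniform integrability. We obtain \eqref{eq:split}, and also $\E|m(\alpha_i,s_i^2)-s_i^21\{\alpha_i\notin A\}|\to0$. The latter gives the formula for $I_*$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:stab}.} Denote the conditional means by $k(O)$ and $k'(O)$. For $y>0$ put $\sigma(O):=\mathrm{sgn}(k-k')1\{|k'|\le y\}$. Then
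\[
\int|k-k'|1\{|k'|\le y\}\,dQ_n=\int\sigma\,(z-k')\,dQ_n=\int\sigma\,(z-k')\,d(Q_n-Q_n')\to0
\]
by the Cauchy--Schwarz inequality. Moreover, $Q_n(|k'|>y)\le y^{-2}\int z^2dQ_n'+o(1)$. Let $y\to\infty$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:env}.} Apply Jensen's inequality to the posterior mean of $\exp\{(r-\theta)^2/(4w)\}$. For a large constant $C_0$,
\[
\exp\{\delta_w(r)^2/(4w)\}\le\sqrt2\,g_{2w}(r)/g_w(r)\le C_0\,g_{2w_+}(r)/g_{w_-}(r).
\]
We may assume $C_0\phi_{2w_+}\ge\phi_{w_-}$. The function $y\log^2(C_0y)$ is convex for $y\ge1/C_0$. The ratio $g_{2w_+}(r)/g_{w_-}(r)$ is the posterior mean, at noise variance $w_-$, of $(\phi_{2w_+}/\phi_{w_-})(r-\theta)$. A second use of Jensen's inequality gives
\[
\int g_{2w_+}\log^2\big(C_0g_{2w_+}/g_{w_-}\big)\le\int\phi_{2w_+}\log^2\big(C_0\phi_{2w_+}/\phi_{w_-}\big)<\infty .
\]
Since $g_{w_+}\le\sqrt2g_{2w_+}$, this proves (a).

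For (b), let $z$ have variance $w$ under $Q_n$ and $w'$ under $Q_n'$, and let $O=\theta+z$. Lemma~\ref{lem:stab} shows that $\delta_w(O)-\delta_{w'}(O)\to0$ in probability. The two joint laws of $(\theta,z)$ are close in total variation, and all fourth moments are bounded by (a). This gives (b). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:learn}.} Condition on $\Nc_1$. For $j\in\Nc_2$ we have $R_j=\theta_j+\hat s_j\eps_j+\hat x_j^\top h_1/\sqrt{n_0}$, where $h_1=O_P(1)$ is now fixed. The conditional probability that $j$ is not regular is $O_P(1/n_0)$. For regular $j$, the mean of $\phi_{\kappa_j}(r-R_j)$ over $\eps_j$ is $\phi_v(r-\theta_j-\hat x_j^\top h_1/\sqrt{n_0})$. Hence
\[
\|\E\hat g-g_v\|_1+\|\E\hat g'-g_v'\|_1=O_P(n_0^{-1/2}).
\]
For the random part, let $\psi$ be a positive weight function. By the Cauchy--Schwarz inequality,
\[
\E\|\hat g'-\E\hat g'\|_1\le n_0^{-1/2}\Big(\E\int\phi_{\kappa_j}'(r-R_j)^2\psi(r)\,dr\Big)^{1/2}\Big(\int\frac{dr}{\psi(r)}\Big)^{1/2}.
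\]
Take either $\psi(r)=1+r^2/T$ or $\psi(r)=1+\mathrm{dist}(r,\sqrt T\,\mathrm{supp}\,G)^2$. In both cases the expectation on the right is $O_P(\ell^{3/2})$. The last integral is at most $\pi\sqrt T$ in the first case and $\pi K$ in the second. The same bounds apply to $\hat g$. By (E), $\|\hat g-g_v\|_1+\|\hat g'-g_v'\|_1$ is negligible.

For real $y,y'$ and positive $b,b'$ we have
\[
b\,\big|[y'/b']_\ell-[y/b]_\ell\big|\le|y'-y|+\ell|b'-b|.
\]
Indeed, truncation is a contraction, and $|[u]_\ell-[ku]_\ell|\le\ell|1-k|$ for $k>0$; take $u=y'/b'$ and $k=b'/b$. It follows that
\[
\int(d-[\delta_v]_\ell)^2g_v\le2\ell\big(v\|\hat g'-g_v'\|_1+\ell\|\hat g-g_v\|_1\big)=o_P(1).
\]
Finally, $\int(\delta_v-[\delta_v]_\ell)^2g_v\le\ell^{-2}\int\delta_v^4g_v\le C\ell^{-2}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:lower} and Proposition~\ref{pr:nec}}

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that for each $h\in\R^p$ the log likelihood ratio of $\PP_n^h$ to $\PP_n^0$ equals $h^\top\Xi_n-h^\top Ih/2+o_P(1)$, where $\Xi_n\rightsquigarrow N(0,I)$ and $I$ is nonsingular. Then any estimators $k_n$ satisfy, for every $y>0$,
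\begin{equation}\label{eq:lam}
\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}\ \PP_n^h\big(|k_n-c^\top h|>y(c^\top I^{-1}c)^{1/2}\big)\ge2\{1-\Phi(y)\}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}.}

\noindent\textbf{Step 1: a submodel.} Let $\PP_n^h$ have slope $\beta+h/\sqrt{nT}$, effects $\alpha_i-\mu(\alpha_i)^\top h/\sqrt{nT}$ and unchanged $P_i$. Distances between effects change by a factor $1+o(1)$, so $\PP_n^h\in\Pc(2M,2L)$ for large $n$. We keep the symbol $\alpha_i$ for the original effect and drop the index $i$. Under $\PP_n^h$,
\[
Y_t=\alpha+X_t^\top\beta+\Delta_t+u_t,\qquad \Delta_t:=\{X_t-\mu(\alpha)\}^\top h/\sqrt{nT}.
\]
The location score of the error density is $\chi(u):=f\cdot(\tau-1\{u<0\})/(\tau(1-\tau))$, and its variance is $s^{-2}$. In this step, constants may depend on $h$.

Suppose first that $(\alpha,P)$ is observed. Under $\PP_n$, the likelihood ratio of one individual is $\prod_t\{1+\Delta_t\chi(u_t)+r_t\}$. The $r_t$ are conditionally centered and satisfy $|r_t|\le C\Delta_t^2+C|\Delta_t|1\{|u_t|\le|\Delta_t|\}$. So $\sum_tr_t$ has second moment $O(T(nT)^{-3/2})$. By conditional independence over $t$, the terms of degree at least two in the product have total second moment $O(n^{-2})$. The likelihood ratio is therefore
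\[
1+n^{-1/2}h^\top V+o_{L^2}(n^{-1/2}),\qquad V:=T^{-1/2}\sum_t\{X_t-\mu(\alpha)\}\chi(u_t).
\]
Here $\E VV^\top=I_{OR}$ and $\E\|V\|^4\le C$.

Now let only $O:=(P,(X_t,Y_t)_{t\le T})$ be observed, which is still more than the data. As in Le Cam and Yang (1988), we take conditional expectations. The likelihood ratio of $O$ is $1+n^{-1/2}h^\top\E[V|O]+o_{L^2}(n^{-1/2})$, with a centered remainder. Multiply over individuals and take logarithms. This gives the expansion required for \eqref{eq:lam} along any subsequence on which
\[
I_n:=\Var(\E[V|O])=I_{OR}-\E\,\Var(V|O)
\]
converges.

\noindent\textbf{Step 2: reduction to the sample quantile.} Let $\hat u$ be the $\lceil\tau T\rceil$-th order statistic of the $u_t$. Put $z:=\sqrt T\hat u$, $R:=\theta+z$ and $C_t:=u_t-\hat u$. Under $\PP_n$, observing $O$ is equivalent to observing $(P,(X_t,C_t)_t,R)$. Write
\[
V=T^{-1/2}\sum_t(X_t-x)\chi(u_t)+\{x-\mu(\alpha)\}\,T^{-1/2}\sum_t\chi(u_t).
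\]
The covariates are independent of the errors given $P$. Replacing $u_t$ by $C_t$ in the first sum therefore causes a mean squared error of at most $C\,\PP_n(|u_1|\le|\hat u|)=o(1)$, and makes that sum a function of $O$. By the Bahadur representation, $T^{-1/2}\sum_t\chi(u_t)=z/s^2+o_P(1)$, and both sides have bounded fourth moments. These statements are uniform in $f$, which is only a scale parameter. Extend $\mu$ to a bounded Lipschitz function on $\R$. Then $\tilde\xi:=s^{-2}\{x-\mu(R/\sqrt T)\}$ is a bounded function of $O$ with $\tilde\xi-\xi=o_P(1)$. We conclude that
\begin{equation}\label{eq:cv}
\E\,\Var(V|O)=\E\big[\tilde\xi\tilde\xi^\top(z-\E[z|O])^2\big]+o(1).
\end{equation}
In particular, $\E\,\Var(V|O)\preceq\E[\tilde\xi\tilde\xi^\top z^2]+o(1)\Id$, so that $I_n\succeq I_{FE}-o(1)$.

\noindent\textbf{Step 3: the posterior mean.} Given $\alpha$, $P$ and $(X_t,C_t)_t$, the density of $z$ at $y$ is proportional to
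\[
\exp\Big[-\frac f{\tau(1-\tau)}\sum_t\big\{\rho_\tau(C_t+y/\sqrt T)-\rho_\tau(C_t)\big\}\Big].
\]
The standard expansion of the check loss (Koenker, 2005, Chapter 4) states that
\[
\sum_t\big\{\rho_\tau(u_t-y/\sqrt T)-\rho_\tau(u_t)\big\}=f\cdot(y^2/2-yz)+o_P(1)
\]
uniformly for $y$ in compact sets. Evaluating it at $z-y$ and at $z$ shows that the exponent above converges in probability to $-y^2/(2s^2)$. The exponent is concave, so the normalized density converges to $\phi_{s^2}$ in $L^1$, in probability. Hence the law $Q_n$ of $(\alpha,P,(X_t,C_t)_t,R)$ is within $o(1)$ in total variation of
\[
Q_n^*:=G(da)\,\Pi_a(dP)\,\mathrm{Law}\big((X_t,C_t)_t\mid P\big)\,\phi_{s^2}(R-\sqrt Ta)\,dR .
\]

Choose measurably a point $a(R)\in\mathcal A$ whose distance from $R/\sqrt T$ is within $1/T$ of the smallest possible. Then $|a(R)-a|\le2|z|/\sqrt T+1/T$. Let $Q_n'$ be the finite measure obtained from $Q_n^*$ by replacing $\Pi_a$ with $\Pi_{a(R)}$. By (F),
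\[
\|Q_n^*-Q_n'\|_{TV}\le C\int\omega\big(2|z|/\sqrt T+1/T\big)\phi_{w_+}(z)\,dz\to0 .
\]
Under $Q_n'$, the conditional law of $\alpha$ given $O$ is proportional to $\phi_{s^2}(R-\sqrt Ta)G(da)$. So the conditional mean of $z$ is $\delta_{s^2}(R)$. Lemma~\ref{lem:stab} yields $\E[z|O]-\delta_{s^2}(R)=o_P(1)$. The fourth moment of $z-\E[z|O]$ is bounded under $Q_n$. That of $z-\delta_{s^2}(R)$ is bounded under $Q_n^*$, by Lemma~\ref{lem:env}(a). The right-hand side of \eqref{eq:cv} is therefore $\E[\xi\xi^\top m(\alpha,s^2)]+o(1)$. This proves $I_n=I_*+o(1)$.

\noindent\textbf{Step 4: the length of honest intervals.} Pass to a subsequence on which $I_*\to I$. The limit is nonsingular by Step 2. By contiguity, the bound on the length also holds with $\PP_n^h$-probability tending to one. Let $k_n$ be $\sqrt{nT}$ times the difference between the midpoint of the interval and $c^\top\beta$. For every $h$ and $y'>y$, honesty implies
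\[
\limsup_n\PP_n^h\big(|k_n-c^\top h|>y'(c^\top I^{-1}c)^{1/2}\big)\le q .
\]
By \eqref{eq:lam}, $y'\ge z_q$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition~\ref{pr:nec}.} Take the slope $\beta+h/\sqrt{nT}$ and the effects $\alpha_i-x_ih/\sqrt{nT}$. Given that the new effect equals $a$, the probability of $x_i=1$ is $\{1+\exp(2ah\sqrt{T/n})\}^{-1}$. This function of $a$ has Lipschitz constant at most $|h|\sqrt{T/n}/2$. Since $\Sigma_i$ is a function of $x_i$, the perturbed population lies in $\Pc(M,L_n)$ for large $n$. It generates
\[
Y_{it}=\alpha_i+X_{it}\beta+e_{it}h/\sqrt{nT}+u_{it}.
\]
Reveal the original $\alpha_i$ and $x_i$. Step 1 above then gives local asymptotic normality with information $\E e_{it}^2=1$, and Step 4 applies. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pr:psi}}

Write $g=g_{s^2}$. Some group has weight at least $1/K$. Hence
\[
\frac1{Ks\sqrt{2\pi}}\le\sup g\le\frac12\int|g'|\le\frac12\Big(\int(g')^2/g\Big)^{1/2},
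\]
which is (i).

For (ii), let $y_1,\dots,y_K$ be the centers multiplied by $\sqrt T/s$, and put $F(r):=\sum_k\phi_1(r-y_k)$. The mean of $\Psi$ is $\E[(F'/F)^2(y_1+\eps)]$. After a random relabeling of the centers, $-(F'/F)(y_1+\eps)$ is a conditional mean of $\eps$. Its fourth moment is thus at most $3$, and it suffices to find its limit in distribution.

If $\lambda=0$, the other centers contribute $o_P(1)$ to $F$ and $F'$, and the limit is $\eps$. If $\lambda=\infty$, divide $F$ and $F'$ by $Ks/\sqrt T$. By Chebyshev's inequality they tend to $1$ and $0$, so the limit is $0$. In the remaining case, the other centers, seen from $y_1+\eps$, converge to a Poisson process of intensity $\lambda$. Let $F_0$ and $F_1$ be the sums of $\phi_1$ and $\phi_1'$ over that process. By Mecke's formula, the limit of the mean of $\Psi$ is
\[
\int\phi_1(z)\,\E\Big(\frac{F_1+\phi_1'(z)}{F_0+\phi_1(z)}\Big)^2dz=\frac1\lambda\E\frac{F_1^2}{F_0}=\frac1\lambda\int_0^\infty\E\big[F_1^2e^{-yF_0}\big]\,dy .
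\]
We have $\E e^{-yF_0}=\exp\{-\lambda\int(1-e^{-y\phi_1})\}$. Tilting by $e^{-yF_0}$ gives a Poisson process of intensity $\lambda e^{-y\phi_1}$. Under it, $F_1$ has mean zero by symmetry and variance $\lambda\int(\phi_1')^2e^{-y\phi_1}$. This proves the formula. Strict monotonicity is evident from it, and $\Psi(0)=\int(\phi_1')^2/\phi_1=1$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pr:gauss}}

We use Theorem 1.1 of Zhai (2018). It concerns $k$ i.i.d.\ centered vectors in $\R^{p+1}$ of norm at most $b$. Their sum divided by $\sqrt k$ is within quadratic Wasserstein distance $5\sqrt{p+1}\,b(1+\log k)/\sqrt k$ of the centered normal law with the same covariance.

Condition on $(\alpha_i,P_i)$, drop the index $i$, and consider a stretch of length $U$ with $\lfloor T/\log T\rfloor\le U\le T$.

\noindent\textbf{Step 1: a good event.} A subgradient of the normalized objective of part $0$ at $\gamma+y$ is $\psi(y):=U_0^{-1}\sum_tZ_t(1\{u_t\le Z_t^\top y\}-\tau)$. By (A1) and (A2), $y^\top\E\psi(y)\ge\|y\|^2/C$ for $\|y\|\le1/C$. The summands form a bounded Vapnik--Chervonenkis class. So $\sup_y\|\psi(y)-\E\psi(y)\|\le C(\log U/U_0)^{1/2}$ with probability at least $1-1/U$. On this event, $y^\top\psi(y)>0$ on a sphere of radius $C(\log U/U_0)^{1/2}$. By convexity, $\tilde y:=\tilde\gamma-\gamma=\tO(T^{-1/2})$.

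Given such a $\tilde y$, (A2) implies $\E\hat J_k=J+\tO(T^{-1/2})$. By Bernstein's inequality, with conditional probability at least $1-U^{-2}$,
\[
\hat J_k-J=\tO(T^{-1/4}),\qquad \hat H_k-H=\tO(T^{-1/2}).
\]
From now on we condition on the intersection of these three events. This changes the law by $O(1/U)$ in squared Hellinger distance. It leaves parts $1$ and $2$ independent given part $0$. Since $\|\hat J_k\|\le C\sqrt U$, it also preserves the bound on $\E\hat J_k-J$. A second order Taylor expansion now shows that $\Sigma^{(k)}-\Sigma$ and $\Id-\hat J_k^{-1}J$ are $\tO(T^{-1/4})$, with means $\tO(T^{-1/2})$ given part $0$. We take the resulting law of $\Sigma^*$ as its law in the proposition. Then (iii) and (iv) hold.

\noindent\textbf{Step 2: the last part.} Given parts $0,1,2$, the vector $\sqrt{U_1}(\gamma^*-\gamma)$ is the sum of three terms. The first is the constant
\[
\varDelta=\sqrt{U_1}\,(\Id-\hat J_2^{-1}J)\tilde y+\tO(T^{-1/2}).
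\]
The second is a normalized sum of bounded centered i.i.d.\ vectors with covariance
\[
\hat J_2^{-1}\{H+O(\|\tilde y\|)\}\hat J_2^{-1}=\Sigma^{(2)}+\tO(T^{-1/2}).
\]
The third is $\eta$, whose covariance $\Sigma^*-\Sigma^{(2)}$ is at least $\Id/(2\log U)$.

Couple the second term with a normal vector by Zhai's theorem. Shifting the law of $\eta$ by $y$ moves it by at most $C\|y\|^2\log U$ in squared Hellinger distance, and this distance is jointly convex. So the conditional law of $\sqrt{U_1}(\gamma^*-\gamma)$ is within $\tO(1/T)$ of a normal law with mean $\varDelta$ and covariance $\Sigma^*+\tO(T^{-1/2})$. That law is in turn within $\tO(1/T)$ of $N(\varDelta,\Sigma^*)$.

\noindent\textbf{Step 3: averaging out the mean.} Now condition only on parts $0$ and $1$, which determine $\Sigma^*$. By Step 1, $\varDelta=\tO(T^{-1/4})$ and $\E\varDelta=\tO(T^{-1/2})$. Let $\varDelta'$ be an independent copy of $\varDelta$. The chi-square divergence of the mixture of the laws $N(\varDelta,\Sigma^*)$ from $N(0,\Sigma^*)$ is
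\[
\E\exp\{\varDelta^\top(\Sigma^*)^{-1}\varDelta'\}-1\le C\|\E\varDelta\|^2+C\sup\|\varDelta\|^4=\tO(1/T).
\]
Hence the joint law of $(\Sigma^*,\gamma^*)$ is within squared Hellinger distance $\tO(1/T)$ of the law under which $\gamma^*\sim N(\gamma,\Sigma^*/U_1)$ given $\Sigma^*$.

For the second stretch this is (ii). For the first stretch, $\Sigma_{11}^*/U_1\le C(\log T)/T$, so the added noise is well defined and brings the variance of $D_i$ to exactly $(\log T)^2/T$. The two stretches are independent, which gives (i). \hfill$\Box$

\end{document}
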